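\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Orbital MCMC by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orbital Markov Chain Monte Carlo (MCMC), due to Neklyudov and Welling, builds samplers from deterministic maps that need not be involutions. It rests on an acceptance test that preserves the target, and on two theorems about convergence along a single orbit. We give short, self-contained proofs of all three results. Invariance follows from one inequality and conservation of mass. Convergence follows by writing the difference of neighbouring point masses as $K\mu-\mu$, so that its time average telescopes. We solve no recurrence relation and use no ergodic theorem, compactness, or uniqueness of stationary distributions. The proofs also give error bounds in total variation and show that the test only needs the forward half of the orbit.
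\end{abstract}

\section{Introduction}

Many MCMC algorithms propose a move by applying a deterministic map and then accept or reject it. When the map is an involution, the right acceptance probability is a minimum of two terms. This goes back to \citet{tierney} and was developed into a general framework by \citet{imcmc} and \citet{andrieu}, among others.

\citet{nw} removed the need for an involution by taking an infimum over the whole orbit (their Theorem~1). They then found the long-run behaviour, on a single orbit, of this \emph{escaping} kernel (Theorem~2) and of a two-sided \emph{diffusing} kernel (Theorem~3). Their algorithms use the limiting weights. Weighted orbits also appear in the samplers of \citet{neo}.

This paper reproves all three theorems, keeping their numbers. We first reduce convergence to a linear relation between point masses (Section~\ref{sec:background}). One identity then gives both invariance and convergence for the escaping kernel (Section~\ref{sec:escaping}), and a second identity handles the diffusing kernel (Section~\ref{sec:diffusing}). The original Theorem~3 tacitly assumes that the target is positive on the orbit. We show that it can fail otherwise, and find the limit in that case too. Finally, we compare the argument with the existing ones (Section~\ref{sec:comparison}). Citations are for credit only; no proof depends on them.

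\section{Background}
\label{sec:background}

\subsection{Time averages}

A Markov kernel $K$ acts linearly on finite signed measures and does not increase the total variation norm $\norm{\cdot}$, in which a probability measure has norm $1$. Its time average $M_t=\frac1t\sum_{s=0}^{t-1}K^s$ satisfies
\begin{equation}
\norm{M_t(K-I)\mu}=\frac1t\norm{K^t\mu-\mu}\le\frac{2\norm{\mu}}{t}.
\label{eq:telescope}
\end{equation}
We write $\alpha\equiv\beta$ if $\alpha-\beta=(K-I)\mu$ for some finite signed measure $\mu$. This is congruence modulo a linear subspace, so such relations can be added and multiplied by scalars.

\begin{lemma}[Averaging]
\label{lem:avg}
Let $\omega=\sum_j\omega_j\delta_j$ be a finite or countable mixture of unit point masses with $K\omega=\omega$. If $\delta_j\equiv\delta_0$ for every $j$, then $\norm{M_t\delta_0-\omega}\to0$.
\end{lemma}

\begin{proof}
Write $\delta_j-\delta_0=(K-I)\mu_j$. Since $\omega=M_t\omega$, \eqref{eq:telescope} gives
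\begin{equation}
\norm{M_t\delta_0-\omega}\le\sum_j\omega_j\norm{M_t(\delta_0-\delta_j)}\le2\sum_j\omega_j\min\Big\{1,\frac{\norm{\mu_j}}{t}\Big\}.
\label{eq:bound}
\end{equation}
Each term of the last sum tends to zero and is at most $\omega_j$, so the sum tends to zero.
\end{proof}

The lemma is the elementary step in the classical proof of the mean ergodic theorem \citep{yosida,krengel}. The other step of that proof shows, by an abstract argument, that enough vectors have the form $(K-I)\mu$. For orbital kernels we can write $\mu$ down instead.

\subsection{Orbits and weights}

Let $p:\mathbb{R}^n\to[0,\infty)$ be the Borel density of the target probability measure $\pi$, and let $f$ be a diffeomorphism of $\mathbb{R}^n$. We write $f_*\mu(A)=\mu(f^{-1}(A))$. For $k\in\Z$, the measure $\pi_k(A)=\pi(f^k(A))$ has density
\[
\rho_k(x)=p(f^k(x))\,J_k(x),\qquad J_k(x)=\Big|\det\frac{\partial f^k}{\partial x}\Big|.
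\]
Fix a starting point $x_0$ and put
\[
x_i=f^i(x_0),\qquad w_i=\rho_i(x_0),\qquad \delta_i=\delta_{x_i},\qquad e_i=\delta_{i+1}-\delta_i .
\]
By the chain rule,
\begin{equation}
J_i(x_0)\,\rho_k(x_i)=w_{i+k}.
\label{eq:chain}
\end{equation}
The orbit is \emph{aperiodic} if the $x_i$ are distinct, and otherwise \emph{periodic} with some least period $T$. Let $O=\Z$ in the first case and $O=\{0,\dots,T-1\}$ in the second. When $Z=\sum_{i\in O}w_i$ is positive and finite, define
\begin{equation}
\omega=\frac1Z\sum_{i\in O}w_i\delta_i .
\label{eq:omega}
\end{equation}
By Lemma~\ref{lem:avg}, to prove $M_t\delta_0\to\omega$ it suffices to check that $K\omega=\omega$ and that $e_i\equiv0$ for all $i$.

\section{Escaping orbital kernel}
\label{sec:escaping}

\subsection{Derivation of invariance}

Given a measurable test $g$ with values in $[0,1]$, the escaping kernel moves from $x$ to $f(x)$ with probability $g(x)$ and otherwise stays at $x$. Thus $K\mu=f_*(g\mu)+(1-g)\mu$, or
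\begin{equation}
(K-I)\mu=f_*(g\mu)-g\mu .
\label{eq:escaping}
\end{equation}

Let $S$ be either $\Z$ or $\{0,1,2,\dots\}$, and choose $g$ so that $gp=\inf_{k\in S}\rho_k$. This is possible because $\rho_0=p$. Since $S$ is countable, $\nu=g\pi$ is the largest measure lying below every $\pi_k$ with $k\in S$. But $f_*\nu$ lies below all of them too:
\[
f_*\nu\le f_*\pi_{k+1}=\pi_k\qquad(k\in S).
\]
Hence $f_*\nu\le\nu$. The two measures have the same finite mass, so they are equal, and \eqref{eq:escaping} gives $K\pi=\pi$. This proves the following theorem, whose case $S=\Z$ is the original one.

\begin{theorem}[Invariance of the target]
\label{th:invariance}
For $S=\Z$ or $S=\{0,1,2,\dots\}$, the escaping kernel with the test
\[
g(x)=\inf_{k\in S}\frac{p(f^k(x))}{p(x)}\,J_k(x)
\]
preserves the target. Where $p(x)=0$, the value $g(x)\in[0,1]$ is arbitrary.
\end{theorem}

Smoothness served only to give a formula for $\rho_k$. The same proof applies to any bijection that is measurable in both directions, and in particular to any continuous bijection of $\mathbb{R}^n$. One takes $p$ and $\rho_k$ to be the densities of $\pi$ and $\pi_k$ with respect to $\sum_k2^{-|k|}\pi_k$.

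\begin{corollary}[Maximality and the forward test]
Every test $g'$ whose escaping kernel preserves $\pi$ satisfies $g'\le g$ $\pi$-almost everywhere. In particular, the two tests in Theorem~\ref{th:invariance} agree $\pi$-almost everywhere.
\end{corollary}

\begin{proof}
By \eqref{eq:escaping}, $\nu'=g'\pi$ is $f$-invariant. So $\nu'(A)=\nu'(f^k(A))\le\pi_k(A)$ for all $k$, and $\nu'\le\nu$.
\end{proof}

Maximality is due to \citet{nw}. They also obtain the forward test, pointwise, on returning orbits when $p$ is continuous and $f$ preserves a continuous density. The almost-everywhere statement needs none of these assumptions.

\subsection{Following a single orbit}

Now let $g$ be any test. An orbit is a null set, so, as in the original paper, we read the hypothesis $Kp=p$ pointwise. By \eqref{eq:escaping} it says that $g(x)p(x)=g(f(x))\,p(f(x))\,J_1(x)$. Taking $x=x_i$ and multiplying by $J_i(x_0)$ turns this into
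\begin{equation}
g(x_i)\,w_i\ \text{ does not depend on } i.
\label{eq:balance}
\end{equation}
The test of Theorem~\ref{th:invariance} with $S=\Z$ satisfies \eqref{eq:balance} on every orbit, since \eqref{eq:chain} gives $g(x_i)w_i=\inf_kw_k$.

The reason for convergence is \eqref{eq:escaping} applied to one point mass:
\begin{equation}
(K-I)\delta_i=g(x_i)\,e_i .
\label{eq:point}
\end{equation}

\begin{theorem}[Limits of the escaping kernel]
\label{th:escaping}
Suppose that $g>0$ on the orbit of $x_0$. If the orbit is aperiodic, then $K^t\delta_0=\sum_{i=0}^t\omega_i^t\delta_i$, where the masses $\omega_i^t=(K^t\delta_0)(\{x_i\})$ satisfy, for each $i\ge0$,
\[
\sum_{s=0}^{\infty}\omega_i^s=\frac1{g(x_i)},\qquad\lim_{t\to\infty}\frac1t\sum_{s=0}^{t}\omega_i^s=0 .
\]
If the orbit has period $T$, $Z>0$, and \eqref{eq:balance} holds, then $M_t\delta_0$ converges to the measure $\omega$ of \eqref{eq:omega}, with
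\[
\norm{M_t\delta_0-\omega}\le\frac2t\sum_{i=0}^{T-1}\frac1{g(x_i)} .
\]
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:escaping}.
\end{proof}

\section{Diffusing orbital kernel}
\label{sec:diffusing}

The diffusing kernel moves from $x$ to $f^{\pm1}(x)$ with probability $g^\pm(x)=c(x)\rho_{\pm1}(x)$ and otherwise stays at $x$. \citet{nw} give two choices of $c$, each of which ensures $g^++g^-\le1$:
\[
c(x)=\frac1{2\sup_{k\in\Z}\rho_k(x)}\qquad\text{or}\qquad c(x)=\frac1{\sup_{k\in\Z}\big(\rho_{k+1}(x)+\rho_{k-1}(x)\big)} .
\]
Write $c=c(x_0)$. For both choices, \eqref{eq:chain} gives $c(x_i)=c\,J_i(x_0)$, and hence $g^\pm(x_i)=c\,w_{i\pm1}$. Therefore
\begin{equation}
(K-I)\delta_i=c\,w_{i+1}e_i-c\,w_{i-1}e_{i-1}.
\label{eq:step}
\end{equation}
Put $a_i=c\,w_iw_{i+1}$. After multiplication by $w_i$, the right side of \eqref{eq:step} becomes $a_ie_i-a_{i-1}e_{i-1}$, which telescopes along the orbit:
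\begin{equation}
(K-I)\sum_{l=j+1}^{i}w_l\delta_l=a_ie_i-a_je_j\qquad(j\le i).
\label{eq:diffusing}
\end{equation}
This identity supplies both hypotheses of Lemma~\ref{lem:avg}.

\begin{theorem}[Limits of the diffusing kernel]
\label{th:diffusing}
Suppose that $c>0$ and that $p>0$ on the orbit of $x_0$. If the orbit is periodic, or if it is aperiodic and $\sum_{i\in\Z}w_i<\infty$, then $M_t\delta_0$ converges in total variation to the measure $\omega$ of \eqref{eq:omega}.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:diffusing}.
\end{proof}

Positivity of $p$ is not written in the original statement, but the original proof uses it when it calls the chain irreducible on the orbit. It cannot simply be dropped. Take $f(x)=x+1$, let $p$ be uniform on $[0,1)\cup[2,3)$, and start at $x_0=1/2$. Then $c=1$ and the chain never moves, whereas $\omega$ puts mass $1/2$ at $5/2$. The next statement covers the remaining cases.

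\begin{proposition}[Zeros of the target]
\label{prop:zeros}
Suppose that $p$ vanishes at some but not all points of the orbit, and keep the other assumptions of Theorem~\ref{th:diffusing}. If $w_0>0$, let $C$ be the largest interval of integers containing $0$ on which $w_i>0$. Then, in total variation,
\[
M_t\delta_0\to\frac{\sum_{i\in C}w_i\delta_i}{\sum_{i\in C}w_i}.
\]
If $w_0=0$, the limit is $\delta_0$ when $w_{-1}=w_1=0$. Otherwise it is the mixture, in proportions $w_{-1}:w_1$, of the limits obtained by starting from $x_{-1}$ and $x_1$.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:zeros}.
\end{proof}

\section{Comparison with earlier proofs}
\label{sec:comparison}

The original proof of Theorem~\ref{th:invariance} \citep[Appendix~A.1]{nw} is already short, and the gain here is correspondingly modest. That proof integrates against delta functions, moves a Jacobian inside the infimum, applies the chain rule, and reindexes over $\Z$. Ours keeps the idea of shifting the index, but needs it in one direction only and does no calculation with Jacobians. Conservation of mass, familiar from the proof of Poincar\'e recurrence, supplies the other direction. This is why the proof covers the forward test and non-smooth maps unchanged. Working with measures rather than densities follows the involutive theory of \citet{tierney} and \citet{andrieu}.

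The larger saving is in Theorems~\ref{th:escaping} and~\ref{th:diffusing}. The original proofs \citep[Appendices~A.4 and~A.8]{nw} set up recurrences for the cumulative weights, solve them by variation of constants, pass to the limit in the resulting sums, and then solve the stationary equations. For the diffusing kernel they also invoke the mean ergodic theorem to identify the limit. All of this is replaced by \eqref{eq:point}, \eqref{eq:diffusing} and Lemma~\ref{lem:avg}, together with one count of escaped mass.

One could instead check stationarity and quote a general convergence theorem, but the work then lies in that theorem. The textbook proof uses return times and the law of large numbers \citep{norris}. Other routes combine compactness with uniqueness of the stationary distribution, start from the pointwise ergodic theorem \citep{asmussen}, or use a Doeblin-type overlap estimate \citep{forre}. Those arguments apply to far more chains. Ours uses the fact that an orbit is a line or a cycle, and in return needs none of these tools.

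The ingredients have classical relatives. Partial sums of stationary weights and the resistances $1/a_i$ appear in hitting-time formulas for birth-and-death chains \citep{levin}. Total variation bounds for time averages are also available through shift-coupling \citep{roberts}.

\section{Conclusion}

The three theorems of orbital MCMC follow from two formulas for $K-I$, namely \eqref{eq:escaping} and \eqref{eq:diffusing}. Applied to the target or to a whole weighted orbit, they give invariance. Applied to a point or a segment of the orbit, they show that neighbouring starting points have the same limiting time average.

\appendix
\section{Proofs}

\subsection{Limits of the escaping kernel}
\label{app:escaping}

\paragraph{Periodic orbit.}
By \eqref{eq:balance}, the measure $g\omega$ gives equal mass to the $T$ points of the orbit. It is therefore fixed by $f_*$, and $K\omega=\omega$ by \eqref{eq:escaping}. By \eqref{eq:point},
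\[
\delta_j-\delta_0=(K-I)\sum_{i=0}^{j-1}\frac{\delta_i}{g(x_i)}\qquad(0\le j<T),
\]
so \eqref{eq:bound} gives the stated bound.

\paragraph{Aperiodic orbit.}
Each step raises the index by $0$ or $1$, so $K^t\delta_0$ is supported on $\{x_0,\dots,x_t\}$. No mass ever enters the set $\{x_0,\dots,x_i\}$ from outside, and the mass leaving it between times $s$ and $s+1$ is $g(x_i)\omega_i^s$. Hence
\[
g(x_i)\sum_{s=0}^{t-1}\omega_i^s=1-\sum_{j=0}^{i}\omega_j^t .
\]
The right side is at most $1$, so $\sum_s\omega_i^s$ converges for every $i\ge0$. In particular $\omega_j^t\to0$ for every $j\ge0$, so the right side tends to $1$. This gives $\sum_s\omega_i^s=1/g(x_i)$, and dividing the bounded partial sums by $t$ gives the second limit. \qed

\subsection{Limits of the diffusing kernel}
\label{app:diffusing}

All $a_i$ are positive. We check that $K\omega=\omega$ and $e_i\equiv0$, after which Lemma~\ref{lem:avg} applies.

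\paragraph{Aperiodic orbit.}
Since $\sum_jw_j<\infty$, we have $a_j\to0$ as $|j|\to\infty$, and the sums in \eqref{eq:diffusing} converge in norm. Letting $j\to-\infty$ gives
\[
(K-I)\sum_{l\le i}w_l\delta_l=a_ie_i,
\]
so $e_i\equiv0$. Letting $i\to+\infty$ as well gives $K\omega=\omega$.

\paragraph{Periodic orbit.}
Since $x_T=x_0$, \eqref{eq:chain} gives $w_{k+T}=J_T(x_0)\,w_k$ for all $k\in\Z$. The condition $c>0$ says that $(w_k)_{k\in\Z}$ is bounded, which forces $J_T(x_0)=1$. So $w_i$, $a_i$ and $e_i$ all have period $T$, and \eqref{eq:diffusing} with $j=-1$ and $i=T-1$ gives $K\omega=\omega$. Also, \eqref{eq:diffusing} says that $a_je_j\equiv a_ie_i$ for all $i$ and $j$. Hence
\[
0=\sum_{j=0}^{T-1}e_j\equiv\Big(\sum_{j=0}^{T-1}\frac{a_i}{a_j}\Big)e_i ,
\]
so $e_i\equiv0$. \qed

\paragraph{Error bound.}
In both cases $a_ie_i=(K-I)\mu$ for some $\mu$ with $\norm{\mu}\le Z$. For aperiodic orbits this is displayed above. For periodic ones, average \eqref{eq:diffusing} over $i-T<j\le i$ with weights proportional to $1/a_j$. So \eqref{eq:bound} holds with $\norm{\mu_j}\le Z\sum_i1/a_i$, where the sum runs over $\min\{0,j\}\le i<\max\{0,j\}$.

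\subsection{Zeros of the target}
\label{app:zeros}

Let $w_0>0$. If the orbit is periodic, the zeros of $w$ repeat with period $T$, so $C$ is finite. In every case, then, $\sum_{i\in C}w_i<\infty$. At a finite end of $C$, the edge $\{j,j+1\}$ leaving $C$ has $a_j=0$. At an infinite end, $a_j\to0$. Thus \eqref{eq:diffusing} gives
\[
(K-I)\sum_{l\in C,\ l\le i}w_l\delta_l=a_ie_i\quad(i\in C),\qquad(K-I)\sum_{l\in C}w_l\delta_l=0 .
\]
Since $a_i>0$ whenever $i$ and $i+1$ lie in $C$, Lemma~\ref{lem:avg} applies to the points indexed by $C$.

Now let $w_0=0$. By \eqref{eq:step},
\[
(K-I)\delta_0=c\,\big(w_{-1}\delta_{-1}+w_1\delta_1-(w_{-1}+w_1)\delta_0\big).
\]
If $w_{-1}=w_1=0$, then $K\delta_0=\delta_0$. Otherwise $\delta_0\equiv(w_{-1}\delta_{-1}+w_1\delta_1)/(w_{-1}+w_1)$. The claim follows from \eqref{eq:telescope} and the first part, applied to each neighbour of positive weight. \qed

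\end{document}
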